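# Efficient Inference for High Dimensional Logistic Regression with an Unknown Design: A Sharp Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract**

Association studies often require logistic models in which the number of covariates is a fixed fraction $\kappa$ of the sample size $n$. We determine how well one coefficient can be estimated when the covariate density is unknown but lies within a factor $1\pm\varepsilon$ of the Gaussian density. There is an explicit threshold $\kappa^*(\gamma)<1/2$, depending on the signal strength $\gamma$. Above it, no estimator is uniformly root-$n$ consistent, however small the fixed $\varepsilon$. Below it, we find the exact asymptotic minimax variance as $\varepsilon\downarrow0$, and attain it with asymptotically normal U-statistics. The threshold is strictly below the one at which the maximum likelihood estimator ceases to exist. It is the ratio at which approximate message passing can recover the responses from the sufficient statistic, so an algorithmic threshold for one problem is a statistical limit for another.

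**Keywords:** Efficiency Bound; High Dimensional GLMs; Message Passing; Phase Transition; U-statistics.

## 1. Introduction

Genetic case-control studies measure thousands of markers on a limited number of subjects, and ask for the effect of each marker adjusted for the others. Fei and Li (2019) studied such data for 1,459 participants in a lung cancer study. They select covariates on one part of the sample, refit a generalized linear model on the other, and average over splits. Their conditions impose no parametric form on the design and allow the refitted model to contain $\eta n$ covariates, with $\eta<1$. They also note that ordinary fitting is already unreliable at $n=1000$ and $p=500$. This raises two questions about any method of that kind: how large can the refitted model be, and what is the smallest variance at a given size?

In linear regression, least squares permits inference with proportionally many covariates under general designs (Cattaneo et al., 2018). In logistic regression, the maximum likelihood estimator (MLE) is biased in this regime. For Gaussian designs, its existence threshold and its bias are known (Candès and Sur, 2020; Sur and Candès, 2019; Zhao et al., 2022). If the Gaussian covariance is known, moment methods give root-$n$ inference at every ratio $p/n$, and the rate extends to certain designs built from independent coordinates (Chen et al., 2024).

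Results for general designs concern smaller dimensions. The jackknife works when $p^{3/2}\ll n$ (Lin et al., 2024), and higher order corrections reach $p\log^2n=o(n)$ for certain matrix functionals (Chang and Kuchibhotla, 2026). Verzelen and Gassiat (2018) showed that an unknown design can obstruct estimation in linear models with $p\gg n$. These results give neither a threshold nor an efficiency bound for logistic regression with an unknown design and $p\asymp n$.

We obtain both, in a nonparametric neighborhood of the Gaussian design. For the lower bound, we construct a prior on designs whose posterior mean carries out a message passing algorithm. For the upper bound, we estimate a polynomial functional without bias and compute its variance through a complex Gaussian model. The two calculations lead to the same scalar equation.

Several ingredients are borrowed. Our score is derived from the conditional score of Stefanski and Carroll (1987), and our pilot imitates the iteration of Rangan (2011). Bias removal by high order U-statistics follows Robins et al. (2008) and Kong and Valiant (2018), and the variance identity is Bargmann's (1961) isometry. Priors with hidden non-Gaussian directions appear in Diakonikolas et al. (2017). Approximating conditioning by polynomial projections goes back to Waterman and Lindsay (1996).

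Section 2 defines the threshold and the estimator, and Section 3 states the main theorems. Sections 4 and 5 treat confidence intervals, unknown signal strength and screening. Proofs are in the Appendix.

## 2. Method

### 2.1 Notation

We observe independent copies $O_i=(Y_i,x_i)$, $i\le n$, from a law $P$ with $x\in\mathbb R^p$ and
$$P(Y=1\mid x)=\sigma(x^T\beta),\qquad \sigma=A',\qquad A(s)=\log(1+e^s).\tag{1}$$
We write $Pf$ for an expectation under $P$ and $|\cdot|$ for the Euclidean norm. For complex vectors, $u^Tv$ is bilinear and $\langle u,v\rangle=u^T\bar v$.

The results involve a scalar model in which $\theta\sim N(0,\gamma^2)$, $Y\mid\theta\sim\text{Bernoulli}\{\sigma(\theta)\}$, and $Z$ is an independent standard normal variable. Define
$$\mathcal I(t)=E\,\mathrm{Var}(Y\mid\theta,\ Y+Z/\sqrt t),\qquad \kappa^*(\gamma)=\max_{t>0}\ t\,\mathcal I(t).\tag{2}$$
For $\kappa\le\kappa^*(\gamma)$, let $t^*$ be the smallest solution of $t\,\mathcal I(t)=\kappa$, and put
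$$I^*=\mathcal I(t^*)=\kappa/t^*.$$
For $\kappa>\kappa^*(\gamma)$, put $I^*=0$. As $\kappa\downarrow0$, $I^*$ tends to the classical information $E\sigma'(\theta)$.

### 2.2 Proposed estimator

A *score* is a function $g(y,s)=\sum_l g_l(y)s^l$ with $|g_l|\le C^{l+1}/l!$. Derivatives are taken in $s$. Let
$$h_g(u)=P\{x\,g(Y,x^Tu)\},\qquad \Phi_g(u)=\{h_g(u)-s_gu\}/J_g,$$
where $s_g=Eg'(Y,\theta)$ and $J_g=E[g(Y,\theta)\{Y-\sigma(\theta)\}]$. For a standard Gaussian design with $|\beta|=\gamma$, Stein's identity gives $\Phi_g(\beta)=\beta$. We use these maps to form a pilot.

The final correction uses a score that is unbiased for every design. For $t>0$ and a polynomial $q$, let
$$\psi(y,s)=E\tilde\psi(y,s+\sqrt tZ),\qquad \tilde\psi(y,s)=q(s+ty)\{y-(1-y)e^{s-t/2}\}.\tag{3}$$
A Gaussian change of measure gives $\psi(0,s)=-e^s\psi(1,s)$, so $h_\psi(\beta)=0$ under (1). Write
$$J=J_\psi,\qquad J_\parallel=E[\theta^2\psi(Y,\theta)\{Y-\sigma(\theta)\}]/\gamma^2,\qquad c=(J_\parallel^{-1}-J^{-1})/\gamma^2,$$
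with $c=0$ if $\gamma=0$. If $\psi=\sum_l\psi_l(y)s^l$, set $\psi_z=\sum_lz^{\lfloor l/L\rfloor}\psi_l(y)s^l$ for an integer $L$.

**Algorithm 1**

**Require:** A finite list of polynomial scores, a score $\psi$, and integers $K,L$.

1. Starting from $0$, apply $\Phi_g$ for each listed score in turn. Call the resulting functional $b=b(P)$, and put $M=I_p/J+c\,bb^T$.
2. Let $\delta(z)$ be the formal power series solving
$$\delta=b+z\{\delta-b+Mh_{\psi_z}(\delta)\}.\tag{4}$$
3. Add its coefficients of $z^0,\dots,z^K$. The sum is a polynomial in $P$, of the form $\int f\,dP^m$.
4. Output the average $\hat\beta$ of $f(O_{i_1},\dots,O_{i_m})$ over all ordered subsamples of size $m$.

The proof of Theorem 3 specifies the inputs. They do not depend on the direction of $\beta$ or on the design density.

## 3. Theoretical results

We use three assumptions.

(A1) *Dimension:* $p/n\to\kappa\in(0,\infty)$.

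(A2) *Design:* $x$ has an unknown density $\rho$ with respect to $N(0,I_p)$, and $\sup|\rho-1|\le\varepsilon$.

(A3) *Signal:* $\big||\beta|-\gamma\big|\le\varepsilon$, where $\gamma\ge0$ is fixed.

Let $\mathcal P(\gamma,\varepsilon)$ be the laws satisfying (1), (A2) and (A3). Let $\mathcal P_1(\gamma,\varepsilon)$ be those that also satisfy $|\beta_1|\le\varepsilon$, and define
$$R_n(\varepsilon)=\inf_T\sup_{P\in\mathcal P_1(\gamma,\varepsilon)}nE(T-\beta_1)^2.$$

**Remark 1** For $\varepsilon\le1/2$, these designs are uniformly sub-Gaussian and well conditioned. The lower bound also applies to every larger class. The condition $|\beta_j|\le\varepsilon$ holds for all but a bounded number of coordinates, and is needed only for the exact constant.

### 3.1 Lower bound

**Theorem 2** *Under (A1), for every $\gamma\ge0$ and $\varepsilon>0$,*
$$\liminf_nR_n(\varepsilon)\ge1/I^*.$$
*In particular, $R_n(\varepsilon)\to\infty$ if $\kappa>\kappa^*(\gamma)$. In that case, any interval with asymptotic coverage at least $1-\alpha$ uniformly over $\mathcal P_1(\gamma,\varepsilon)$ satisfies*
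$$\liminf_n\sup_{P\in\mathcal P_1(\gamma,\varepsilon)}P(\text{length}\ge B/\sqrt n)\ge1-2\alpha\quad\text{for every }B.$$

### 3.2 Upper bound

**Theorem 3** *Assume (A1) with $\kappa<\kappa^*(\gamma)$, and let $\eta>0$. There are $\varepsilon>0$ and inputs to Algorithm 1 such that, uniformly over $P\in\mathcal P(\gamma,\varepsilon)$ and unit vectors $a\in\mathbb R^p$:*

1. *$a^T\hat\beta$ has bias $O(1/n)$ and variance $O(1/n)$.*
2. *$a^T(\hat\beta-\beta)/\{\mathrm{Var}(a^T\hat\beta)\}^{1/2}\to N(0,1)$.*
3. *If $|a^T\beta|\le\varepsilon$, then $n\mathrm{Var}(a^T\hat\beta)\le1/I^*+\eta+o(1)$.*

Thus, for $\kappa<\kappa^*(\gamma)$,
$$\lim_{\varepsilon\downarrow0}\liminf_nR_n(\varepsilon)=\lim_{\varepsilon\downarrow0}\limsup_nR_n(\varepsilon)=1/I^*.$$
This bound stays finite as $\kappa\uparrow\kappa^*(\gamma)$ and then jumps to infinity.

Lemma 5 shows that $\kappa^*(\gamma)$ is strictly below the MLE existence threshold, and hence below $1/2$. The ratio $500/1000$ mentioned in Section 1 is therefore too large at every signal strength. Numerically, $\kappa^*(0)\approx0.48$, a constant known from message passing for binary signals (Jeon et al., 2015).

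## 4. Inference

Below the threshold, Theorem 3 shows that
$$\hat\beta_1\pm z_{1-\alpha/2}\sqrt{(1/I^*+\eta)/n}$$
has asymptotic coverage at least $1-\alpha$, uniformly over $\mathcal P_1(\gamma,\varepsilon)$. Here $z_{1-\alpha/2}$ is the normal quantile. The corresponding test of $\beta_j=0$ is valid throughout $\mathcal P(\gamma,\varepsilon)$, for every $j$.

## 5. Extension to unknown signal strength and screened models

**Corollary 4** *Assume (A1), fix $\Gamma>0$, and consider all laws satisfying (1), (A2) and $|\beta|\le\Gamma$. If $\kappa<\kappa^*(\Gamma)$, the minimax mean squared error for $\beta_1$ is $O(1/n)$ for some $\varepsilon>0$. If $\kappa>\kappa^*(\Gamma)$, then $n$ times this error diverges for every $\varepsilon>0$.*

Assumption (A2) passes to subvectors of $x$. Suppose that an independent sample selects a set containing the target and, with probability tending to one, all active covariates. If the set has at most $\kappa n$ elements and $\kappa<\kappa^*(\Gamma)$, we can pad it to size $\lfloor\kappa n\rfloor$ and obtain a root-$n$ consistent estimator, whatever the ambient dimension. Above the threshold, even being given such a set is insufficient.

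## 6. Conclusions

An arbitrarily small fixed uncertainty about the design limits root-$n$ estimation in logistic regression at the ratio $\kappa^*(\gamma)$. Below this ratio, $I^*$ takes the place of the Fisher information.

The positive result holds in a small neighborhood of the Gaussian design, and its estimator is a theoretical construction rather than a practical routine. We have not treated attainability at $\kappa=\kappa^*(\gamma)$, an intercept, or other response distributions.

## 7. Appendix

We prove the main results first and the supporting lemmas afterwards. Auxiliary notation is local to each proof.

### Proof of Theorem 2

Write $x=(x_1,x_2,\tilde x)$, $d=p-2$ and $\theta_i=\gamma x_{i2}$. Let $\tilde X$ have rows $\tilde x_i^T$, and put $Q=\tilde X\tilde X^T/d$. Let $\mathcal D$ denote all the data except the first covariate. Let $P_0$ have Gaussian design and coefficient $\gamma e_2$.

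A *formula* is an expression for an $n$-vector, not depending on $n$, built by finitely many sums, coordinatewise products and multiplications by $Q$. Its starting vectors are $QY$ and $(w(\theta_i))_i$ with $w$ bounded. Thus $Y$ enters only through $QY$.

Fix $\eta>0$. By Lemma 7, some formula $F$ satisfies
$$\limsup_nE_0|Y-F|^2/n\le I^*+\eta.\tag{5}$$

**Step 1: a prior on designs.** Number the occurrences of $Q$ in $F$ by $1,\dots,m$, each before those nested inside it. Let $\mathcal L$ be the occurrences applied directly to $Y$. For small $\lambda>0$, define backwards
$$\lambda_m=\lambda,\qquad\lambda_k=\lambda\prod_{l>k}\lambda_l^2.$$
Introduce $U=(u_1,\dots,u_m)\in\mathbb R^{d\times m}$ and, for each observation, $z=U^T\tilde x$.

Obtain $F^{(k)}$ from $F$ by replacing each outermost occurrence among those numbered $l\ge k$, together with its argument, by $\tilde Xu_l/\lambda_l$. Then $F^{(m+1)}=F$, while $F^{(1)}$ is a coordinatewise function $a(\theta,z)$.

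Make the same replacements inside the argument of occurrence $k$, and call the result $f_k$. For $k\in\mathcal L$, $f_k=Y$. Otherwise $f_k$ is a multi-affine polynomial in $(z_l/\lambda_l)_{l>k}$ whose coefficients are bounded functions of $\theta$.

Let $\chi$ be smooth, compactly supported and equal to one on the unit ball. Define
$$\xi=\sum_{k\in\mathcal L}\lambda_kz_k,\qquad\Lambda=A(\theta+\xi)-A(\theta),$$
$$D=\chi(\lambda^{1/(2m)}z)\Big\{\Lambda+\sum_{k\notin\mathcal L}\lambda_kz_kf_k\Big\},\qquad H=Y\xi-\Lambda+D.$$
Each $\lambda_kz_kf_k$ has degree at most $m$ and coefficients $O(\lambda)$. Hence $D$, $\nabla_zH$ and $\nabla_z^2H$ are uniformly $O(\sqrt\lambda)$.

Start with $U$ having independent $N(0,1/d)$ entries, independent of $\mathcal D\sim P_0^n$. Tilt this joint law by $\exp(\sum_iH_i)$ and normalize. Expectations below refer to the tilted law.

Given $U$, the observations are i.i.d. Their design density is $e^D/E_0e^D=1+O(\sqrt\lambda)$, and they satisfy (1) with linear predictor $\theta+\xi$. The marginal density of $U$ has changed by a factor at most $e^{Cn\sqrt\lambda}$. Therefore $\Pr(\|U\|_F>r)\le e^{-nr^2/C}$ for all $r\ge C$.

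**Step 2: the posterior mean approximates $F$.** On $|z|\le\lambda^{-1/(2m)}$, we have $H=\sum_k\lambda_kz_kf_k$. Consequently, for some fixed $N$,
$$\partial_kH=\lambda_kf_k+r_k,\qquad |r_k|\le C\lambda\Big(\prod_{l\ge k}\lambda_l\Big)(1+|z|)^N.\tag{6}$$
Inside this ball, $r_k=\sum_{j<k}\lambda_jz_j\partial_kf_j$, and the bound follows from the definition of $\lambda_j$. Outside it, powers of $\lambda^{1/(2m)}|z|>1$ supply the required power of $\lambda$.

Condition on $\mathcal D$ and all columns of $U$ except $u_k$. The gradient of the conditional log density of $u_k$ has mean zero, so
$$E(\tilde Xu_k/\lambda_k\mid\cdot)=Qf_k+E(Qr_k/\lambda_k\mid\cdot).$$
The vector $\tilde Xu_k/\lambda_k$ occurs once in $F^{(k)}$. Thus $F^{(k)}$ is affine in it, with a linear part $B_k$ free of $u_k$. Substituting $Qf_k$ for it gives $F^{(k+1)}$. Hence
$$E(F^{(k)}-F^{(k+1)}\mid\mathcal D)=E(B_kQr_k/\lambda_k\mid\mathcal D).$$

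Each term of $B_k$ contains each $1/\lambda_l$, $l>k$, at most once. By (6), a coordinate of $B_kQr_k/\lambda_k$ is a finite sum of tree sums, as in Lemma 6, with total weight bounded by $C\lambda$ times a polynomial in the $|z_i|$.

Apply that lemma given $U$, including in the weight the likelihood ratios of the finitely many observations in each term. Their product differs from one by at most $C\sqrt\lambda\,e^{C\|U\|_F^2}$ in $L^4(P_0)$. Integrating over $U$ gives
$$E|E(F^{(1)}\mid\mathcal D)-F|^2/n\le C\lambda^2.$$
The same argument gives $\big|E|Y-F|^2-E_0|Y-F|^2\big|/n\le C\sqrt\lambda$. Both bounds are uniform for large $n$.

Fix a small $\lambda$, and then replace $a$ by $a\chi(z/r)$ with a large fixed $r$. Now $a$ is bounded and Lipschitz in $z$. Put $g_i=Y_i-a(\theta_i,z_i)$ and $\bar g=E(g\mid\mathcal D)$. By (5),
$$\limsup_nE|\bar g|^2/n\le I^*+2\eta.\tag{7}$$

With probability tending to one, $\|\tilde X\|_{\rm op}^2\le Cd$. On this event the negative log posterior of $U$ has Hessian at least $(d/2)I$, for small $\lambda$. The Brascamp–Lieb variance inequality gives
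$$\mathrm{Var}(v^Tg\mid\mathcal D)\le\frac2dE(|\nabla_Uv^Tg|^2\mid\mathcal D)\le C|v|^2.\tag{8}$$
From here on, constants may depend on $\lambda$ and $r$.

**Step 3: the target covariate.** For $|s|\le B/\sqrt n$, define $P_{U,s}$ as follows. Multiply the design density by
$$1+s\bar x_1\{\sigma(\theta+\xi)-a(\theta,z)\},$$
where $\bar x_1$ is $x_1$ clipped at $\pm\log n$, and use the linear predictor $sx_1+\theta+\xi$. Since $\bar x_1$ is odd, this is a probability law. It has $\beta_1=s$. For small $\lambda$, it belongs to $\mathcal P_1(\gamma,\varepsilon)$ with prior probability tending to one.

In $L^2(P_{U,0})$, uniformly in $U$ and $s$,
$$(dP_{U,s}/dP_{U,0})^{1/2}=1+sx_1(Y-a)/2+o(n^{-1/2}).$$
The same expansion holds for the law that leaves the other variables unchanged and draws $x_1$ from $N\{s(Y-a),1\}$. The two $n$-fold products are therefore $o(1)$ apart in total variation.

Under the latter law, the first covariate column is, given $\mathcal D$, a posterior mixture of $N(sg,I_n)$. Let $g'$ be an independent posterior copy of $g$. The chi-squared divergence of this mixture from $N(s\bar g,I_n)$ is
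$$E\{e^{s^2(g-\bar g)^T(g'-\bar g)}\mid\mathcal D\}-1\le Cs^4\|\mathrm{Cov}(g\mid\mathcal D)\|_F^2=O(1/n).$$
Here we used (8) and the fact that the exponent is bounded and centered.

Thus the mixture experiment is uniformly within $o(1)$ of observing $\mathcal D$ and $N(s\bar g,I_n)$, which has Fisher information $E|\bar g|^2$. Clip any estimator to $[-B/\sqrt n,B/\sqrt n]$, so that its rescaled loss is bounded. The van Trees inequality with a squared cosine prior, together with (7), gives
$$\liminf_nR_n(\varepsilon)\ge(I^*+2\eta+\pi^2/B^2)^{-1}.$$
Let $B\to\infty$ and $\eta\downarrow0$.

If $I^*=0$, the mixtures at $s=0$ and $s=B/\sqrt n$ are within $B\sqrt\eta+o(1)$ in total variation. Under the first, a uniformly valid interval contains both points with probability at least $1-2\alpha-B\sqrt\eta-o(1)$. Let $\eta\downarrow0$. ∎

### Proof of Theorem 3

Constants $C$ never depend on $n$, $P$, $a$, $L$ or $\varepsilon$, provided $L$ is large and $\varepsilon$ is small. For scores $g,\tilde g$, put
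$$V_{g,\tilde g}(t)=\sum_{l\ge0}\frac{t^l}{l!}E\big[g^{(l)}(Y,\theta)\overline{\tilde g^{(l)}(Y,\theta)}\big].$$
If $g(y,s)=Eg^\sharp(y,s+\sqrt tZ)$, the Hermite expansion gives
$$V_{g,g}(t)=E|g^\sharp(Y,W)|^2,\qquad W=\theta+\sqrt tZ.\tag{9}$$

**Step 1: choice of $\psi$.** By Lemma 5, we can choose $t_2>t^*$ arbitrarily close to $t^*$, and then $\kappa'$, with $\kappa<\kappa'<t_2\mathcal I(t_2)$. Write $f_g=\kappa'V_{g,g}/J_g^2$.

Take $t=t_2$ in (3), and put $S=W+tY$ and $\pi=\sigma(S-t/2)=E(Y\mid S,\theta)$. Then
$$\tilde\psi(Y,W)=q(S)\frac{Y-\pi}{1-\pi},\qquad E\{\tilde\psi-(Y-\pi)\}^2=E[\{q(S)-(1-\pi)\}^2e^{S-t/2}].$$
The last measure has Gaussian tails, so polynomials $q$ can make this error arbitrarily small. In the limit, both $J$ and $V_{\psi,\psi}(t_2)$ tend to $\mathcal I(t_2)$. If $\gamma>0$, then $J_\parallel\to E\{\theta^2\pi(1-\pi)\}/\gamma^2>0$.

We may therefore fix $q$ so that $J,J_\parallel>0$ and $f=f_\psi$ satisfies $f(t_2)<t_2$. The function $f$ has nonnegative Taylor coefficients and $f(0)>0$. By convexity, its first fixed point $t_0$ has $f'(t_0)<1$. Choose $t_1\in(t_0,t_2)$ and $z_0\in(1,2)$ with
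$$f(t_1)<t_1,\qquad \varrho:=f'(t_1)<z_0^{-2}.\tag{10}$$

**Step 2: a Gaussian representation.** Let $\mathcal G$ consist of the pilot scores, $\psi_z$ and an antiderivative of $\psi_z$, where $|z|\le2$. Let $\mathcal H$ be the space of tuples $\Delta=(\Delta_g)_{g\in\mathcal G}$ of holomorphic gradient fields on $\{u\in\mathbb C^p:|u|<\gamma+3\}$, continuous up to the boundary, with the supremum norm.

An observation $o=(y,x)$ defines $\varphi_o=(xg(y,x^T\cdot))_g\in\mathcal H$. Adding a point mass at $o$ to $P$ adds a multiple of $\varphi_o$ to $(h_g)_g$. We regard all our functionals as functions of $\Delta$, by replacing $h_g$ with $h_g+\Delta_g$.

Let $(\chi_m)$ be a real orthonormal basis of $L^2(P)$, and let $(\zeta_m)$ be independent standard complex normals. Set
$$\varphi_m=P(\chi_m\varphi_O),\qquad G=\sqrt{\kappa'/p}\sum_m\zeta_m\varphi_m.$$
The series converges in mean square on larger balls, and hence in $\mathcal H$ by the mean value inequality. By Bessel's inequality, the process $\mathrm{Re}\langle G_g(u),v\rangle$, $|v|\le1$, has variance at most $C/p$ and squared increments at most $C(|u-u'|+|v-v'|)^2/p$. Cauchy–Schwarz, the Sudakov–Fernique inequality and Gaussian concentration give
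$$\Big\|\sum_m\alpha_m\varphi_m\Big\|\le C|\alpha|,\qquad\Pr(\|G\|>C+s)\le e^{-ns^2/C}.\tag{11}$$

Call a map $u$ on $\mathcal H$ *tame* if it is holomorphic and bounded by $C$ on $\|\Delta\|<1/C$. Write $u_j$ for its Taylor term of degree $j$, evaluated at $G$. With $\nabla$ denoting differentiation in $\zeta$, Cauchy's estimates give
$$\|\nabla^ru_j\|_{\rm op}\le C^{j+1}\|G\|^{j-r}n^{-r/2},\qquad r\le\min(2,j).\tag{12}$$

Monomials in $\zeta$ are orthogonal, with $E|\zeta^\alpha|^2=\alpha!$. Hence, for tame $u,v$ and a tame scalar $F$,
$$E\langle\nabla u_j,\nabla v_j\rangle=jE\langle u_j,v_j\rangle,\qquad E|F_j|^2=\frac{(\kappa'/p)^j}{j!}\|k_j\|_{L^2(P^j)}^2,\tag{13}$$
where $k_j(o_1,\dots,o_j)=D^jF(0)[\varphi_{o_1},\dots,\varphi_{o_j}]$.

Suppose $F$ is a polynomial functional of $P$ of degree $m=O(\log n)$. The $j$th Hoeffding component of its U-statistic $\hat F$ is the U-statistic with kernel $k_j/j!$, centered in each argument. Therefore
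$$\mathrm{Var}\,\hat F\le\sum_{j=1}^m\frac{\|k_j\|_{L^2}^2}{j!^2\binom nj}=\{1+o(1)\}\sum_{j=1}^m\Big(\frac p{\kappa'n}\Big)^jE|F_j|^2.\tag{14}$$

Define the formal series $[u,v]=\sum_{j\ge1}\omega^jE\langle u_j,v_j\rangle$. For a series $\alpha$, let $|\alpha|_k=\sum_{j\le k}|\alpha_j|$, which is submultiplicative. Put $\|u\|_k^2=|[u,u]|_k$, so that $|[u,v]|_k\le\|u\|_k\|v\|_k$. Throughout, $k\le c_0\log n$, with $c_0$ from Lemma 8.

**Step 3: the pilot.** For tame $u,v$ with constant terms $\beta+O(\varepsilon)$ and bounded $\|\cdot\|_k$, Lemma 8 gives
$$[\Phi_gu,\Phi_{\tilde g}v]=\frac{\kappa'\omega\,V_{g,\tilde g}([u,v])}{J_gJ_{\tilde g}}+O(\varepsilon)+o(1)\tag{15}$$
in $|\cdot|_k$. The constant terms remain $\beta+O(\varepsilon)$.

We first reach $\|u\|_k^2<t_1$. If $\gamma=0$, take $u=0$. Otherwise, start with $g(y,s)=y$. Its map $\Phi_g$ ignores its argument and gives a bounded norm.

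By (9), the infimum of $f_g(t)$ over polynomial scores is $\kappa'/\mathcal J(t)$, where
$$\mathcal J(t)=E\big[E\{Y-\sigma(\theta)\mid Y,W\}^2\big]=E(v-\mathsf V)/v^2.$$
Here $v=\mathrm{Var}(\theta\mid W)=(\gamma^{-2}+s)^{-1}$, $s=1/t$, and $\mathsf V=\mathrm{Var}(\theta\mid Y,W)$. The second equality follows by integration by parts in the posterior of $\theta$.

The likelihood is log-concave, so $\mathsf V\le v$ by the Brascamp–Lieb inequality. Also $dE\mathsf V/ds=-E\mathsf V^2$ (Guo et al., 2011). Thus
$$d\mathcal J/ds=E(1-\mathsf V/v)^2\le v\mathcal J<\mathcal J/s,$$
and $t\mathcal J(t)$ is increasing. For all $t\ge t_1$, it follows that
$$\frac{\kappa'}{t\mathcal J(t)}\le\frac{\kappa'}{t_1\mathcal J(t_1)}\le\frac{f(t_1)}{t_1}<1.$$
By (15), finitely many polynomial steps bring the squared norm below $t_1$.

By (10), the map $\alpha\mapsto\omega f(\alpha)$ is a contraction of $\{|\alpha|_k\le t_1\}$ into a smaller ball. Its fixed point has norm at most $t_0$. Now apply $\Phi_g$ a large fixed number of times, with $g$ a Taylor polynomial of $\psi$ of high fixed degree. Call the result $b$, and put $N(u)=\Delta_{\psi_z}(u)/J$.

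By (15) and Lemma 8, each of $[b,b]$, $[N(b),b]$ and $[N(b),N(b)]$ results from many applications of this contraction, up to arbitrarily small errors. All three are therefore close to its fixed point. Given $\eta_0>0$, we can thus fix the pilot so that
$$\|b\|_k^2\le t_0+\eta_0,\qquad\|N(b)-b\|_k\le\eta_0\tag{16}$$
for all large $L,n$ and small $\varepsilon$. The pilot is a polynomial in $P$ of a fixed degree $D_0\ge1$.

**Step 4: stability of (4).** Put $w=\delta-b$ and $\hat h=h_{\psi_z}+\Delta_{\psi_z}$. Add a source term to (4):
$$w=z\,\Psi(w)+\tau Ma,\qquad\Psi(w)=w+M\hat h(b+w).\tag{17}$$
Conditional unbiasedness of $\psi$ gives $s_\psi=-J$. For a Gaussian design with $|\beta|=\gamma$ and $b=\beta$, it also gives $M=-\{Dh_\psi(\beta)\}^{-1}$.

For $|z|\le2$, the function $2^L(\psi_z-\psi)$ is a score with a constant independent of $L$. Hence, with $\epsilon=\varepsilon+2^{-L}+\|\Delta\|$,
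$$|\Psi(0)|\le C\epsilon,\qquad\|D\Psi(w)\|_{\rm op}\le C(\epsilon+|w|).\tag{18}$$
The contraction theorem gives a tame solution, holomorphic also in $z$ and small $\tau$. Its constant term satisfies $|\delta_0-\beta|\le\varepsilon_1:=C(\varepsilon+2^{-L}+|\tau|)$.

We claim that, for a fixed small $\tau_0$,
$$\|\delta\|_k^2\le t_1\qquad(|z|\le z_0,\ |\tau|\le\tau_0).\tag{19}$$
The scalar $b^T\hat h(\delta)$ has constant term $O(\varepsilon_1)$. By Lemma 8(i) and (ii), equation (17) therefore becomes
$$w=z\{N(\delta)-b\}+O(\varepsilon_1)w+O(\varepsilon_1)b,$$
with scalar coefficients and an error $o(1)$ in $\|\cdot\|_k$.

Write $\alpha=[w,b]$, $\alpha_0=[b,b]$ and $v=N(\delta)-N(b)$. We prove by induction on $k$ that $|\alpha|_k\le C_1\eta_0$ and $\|w\|_k\le C_2\eta_0$. The case $k=0$ is trivial.

For small $\eta_0$, the induction hypothesis gives $|\alpha_0|_{k-1}+2|\alpha|_{k-1}+\|w\|_{k-1}^2\le t_1$. Up to $O(\varepsilon_1)+o(1)$, Lemma 8(iii) then gives
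$$[v,N(b)]=\omega\{f(\alpha_0+\alpha)-f(\alpha_0)\},$$
$$[v,v]=\omega\{f(\alpha_0+\alpha+\bar\alpha+[w,w])-f(\alpha_0+\alpha)-f(\alpha_0+\bar\alpha)+f(\alpha_0)\}.$$
For small $\varepsilon_1$ and large $n$, we obtain
$$\|v\|_k^2\le\varrho\|w\|_{k-1}^2+f''(t_1)|\alpha|_{k-1}^2+\eta_0^2,$$
and, by (16), $\|w-zv\|_k\le3\eta_0$. Consequently
$$|\alpha|_k\le z_0\varrho|\alpha|_{k-1}+C'\eta_0,\qquad\|w\|_k\le z_0\sqrt\varrho\,\|w\|_{k-1}+C'|\alpha|_{k-1}+C'\eta_0,$$
where $C'$ depends only on $f$ and $t_1$.

By (10), the induction closes with $C_1,C_2$ independent of the pilot. We may therefore choose $\eta_0$ first, then the pilot, then $\tau_0$. This proves (19).

**Step 5: a fixed contrast.** Let $\lambda=\partial_\tau\delta$ at $\tau=0$. By (19) and Cauchy's formula, $\lambda$ is tame and $\|\lambda\|_k\le C$.

The matrix $T=(1-z)I_p-zM\,D\hat h(\delta)$ satisfies $T\lambda=Ma$. Since $D\hat h$ is symmetric, $TM=MT^T$, so $\mu=M^{-1}\lambda$ satisfies $T^T\mu=a$. Differentiating (17) in a direction $\dot\Delta$, at $\tau=0$, gives
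$$a^T\dot\delta=\nu^T\dot b+z\lambda^T\dot\Delta_{\psi_z}(\delta),\tag{20}$$
where
$$\nu=\{1-z+zc\,b^T\hat h(\delta)\}\mu+zc(\mu^Tb)\hat h(\delta).$$
By the Sherman–Morrison formula, $\nu$ is a combination of $\lambda$, $b$ and $\hat h(\delta)$ with tame scalar coefficients. Lemma 8 gives $|\nu_0|+\|\nu\|_k\le C$.

Apply (20) to $\nabla(a^T\delta_j)$ and sum the mean squares over $j\le k$. Since $b_i=0$ for $i>D_0$, (11) and (12) bound the contribution of the first term by $C/n$. By Parseval's identity, the second contributes at most
$$\frac Cn\sum_{j<k}EP\big|\{x^T\lambda\,\psi_z(Y,x^T\delta)\}_j\big|^2.$$
The expression in braces is $\partial_\tau g(Y,x^T\delta)$, where $g'=\psi_z$. The sum is thus bounded by Lemma 8(iii), (19) and Cauchy's formula. By (13),
$$\|a^T\delta\|_k^2\le C/n\qquad(|z|\le z_0,\ \tau=0).\tag{21}$$

**Step 6: bias and variance.** Induction in (4) shows that the coefficient of $z^k$, $k\ge1$, has degree at most $4D_0Lk$ in $P$. Indeed, a monomial $s^l$ uses $1+\lfloor l/L\rfloor$ powers of $z$ and adds at most $(l+2)D_0+1$ to the degree.

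Fix $A_0>4D_0/c_0$, and put $R=e^{A_0L}$ and $K=\lceil\log n/\log R\rceil$. The U-statistic then has degree at most $c_0\log n$ for large $n$.

For $|z|\le R$ and large $L$, Gaussian moments give
$$\|h_{\psi_z}-h_\psi\|\le\sum_{l\ge L}(Ce^{A_0})^{l+1}/\sqrt{l!}\le R^{-3}.$$
Take $\varepsilon\le R^{-3}$. At $\Delta=0$, (18) holds with $\epsilon=R^{-3}$ throughout $|z|\le R$. Hence $z\Psi$ is a contraction of $\{|w|\le R^{-3/2}\}$.

It follows that $\delta(z)$ is bounded and holomorphic on this disc. Since $h_\psi(\beta)=0$, we have $\delta(1)=\beta$. The bias of $\hat\beta$ is therefore $O(R^{-K})=O(1/n)$.

By (21) and Cauchy's formula, the truncated contrast differs from $a^T\delta(1)$ by $O(z_0^{-K}n^{-1/2})=o(n^{-1/2})$ in $\|\cdot\|_k$. With (14), this proves assertion 1. It also shows that orders $j>j_0$ contribute at most $C(\kappa/\kappa')^{j_0}+o(1)$ to $n\mathrm{Var}(a^T\hat\beta)$.

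Now suppose $|a^T\beta|\le\varepsilon$. Choose $P^\circ$ with Gaussian design and coefficient $\beta^\circ\perp a$, where $|\beta^\circ|=\gamma$ and $|\beta^\circ-\beta|\le C\varepsilon$. At $z=1$, $\delta$ is the local root of $h_\psi+\Delta_\psi$. Its versions for $P$ and $P^\circ$ thus differ by an $O(\varepsilon)$ translation in $\Delta$.

Construct both Gaussian fields on one basis of $L^2(P^\circ)$, inserting the factor $(dP/dP^\circ)^{1/2}$ for $P$. This factor is $1+O(\varepsilon)$ in $L^4$, so the difference of the fields, divided by $\varepsilon$, satisfies (11). By Cauchy's estimates and (13), the two versions of $a^T\delta_j$ differ by at most $C_j\varepsilon/\sqrt n$ in $L^2$.

Under $P^\circ$, invariance under rotations fixing $\beta^\circ$ gives $E|a^T\delta_j|^2\le E|\delta_j|^2/(p-1)$. By (19),
$$n\mathrm{Var}(a^T\hat\beta)\le t_1/\kappa+C(\kappa/\kappa')^{j_0}+C_{j_0}\varepsilon+o(1).$$
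Choose $t_2$ close to $t^*$, then $j_0$ large, then $\varepsilon$ small. This proves assertion 3.

**Step 7: normality.** It suffices to treat finitely many Hoeffding components, with kernels $k_j$ belonging to $a^T\delta(1)$. The first kernel is $-a^TDh_\psi(\beta)^{-1}x\psi(Y,x^T\beta)$, whose variance is bounded below. We need two estimates.

First, $\|k_j\|_{L^4}\le C_jn^{(j-1)/2}$. For a set $S$ of observations, let $\delta_S$ be the mixed derivative of the root in their point masses. Then $-Dh_\psi(\beta)\delta_S$ is a finite sum of terms
$$D^rh_\psi(\beta)[\delta_{S_1},\dots,\delta_{S_r}]\quad(r\ge2),\qquad x_i\psi^{(r)}(Y_i,x_i^T\beta)\prod_{l\le r}x_i^T\delta_{S_l},$$
where the $S_l$ partition $S$ and $S\setminus\{i\}$, respectively.

Assume inductively that unit projections of $\delta_{S_l}$ have $L^4$ norm $O(n^{(|S_l|-1)/2})$. Its length then has norm $O(n^{|S_l|/2})$. The factors are independent. In the first type of term, condition on all but one factor and use the projection bound. In the second, integrate over $O_i$ first. Each gives $O(n^{(|S|-1)/2})$ for a unit projection, as required.

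Second, for $0<r<j$, the operator from $L^2(P^r)$ to $L^2(P^{j-r})$ with kernel $k_j$ has norm $O(n^{(j-2)/2})$. Indeed, by (12) and (13), a symmetric $r$-linear form of norm one on $\mathcal H$ has a kernel of $L^2$ norm $O(n^{(r-1)/2})$. Apply this first to $r$ arguments and then to the remaining $j-r$. Centering preserves both estimates.

Write the rescaled finite Hoeffding sum as $\sum_SW_S$, so that $\|W_S\|_{L^4}=O(n^{-|S|/2})$. The variables $d_i=\sum_{\max S=i}W_S$ are martingale differences. Expand $\sum_iEd_i^4$ and $\mathrm{Var}(\sum_id_i^2)$ over quadruples of sets.

Terms in which an index appears only once vanish. Terms in which an index appears at least three times total $O(n^{-1/2})$, by counting indices.

The remaining terms occur only in the variance. In each, every index appears twice and the four sets form a connected graph. Choose a set with two distinct neighbors, and order the sets so that it lies between them. The expectation is then a composition of four kernel operators. The second estimate applies to the chosen kernel and gains a factor $n^{-1/2}$ over its $L^2$ bound.

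Both expansions therefore tend to zero. The martingale central limit theorem proves assertion 2. ∎

### Proof of Corollary 4

By Lemma 5, $\kappa^*$ is continuous and nonincreasing. If $\kappa>\kappa^*(\Gamma)$, apply Theorem 2 at some $\gamma<\Gamma$ close to $\Gamma$.

If $\kappa<\kappa^*(\Gamma)$, reserve a fraction of the sample small enough that the remaining ratio is still below $\kappa^*(\Gamma)$. Theorem 3 gives a radius $\varepsilon_\gamma$ for each $\gamma\le\Gamma$. Cover $[0,\Gamma]$ by finitely many intervals of radii $\varepsilon_\gamma/2$.

On the reserved data, the second order U-statistic for $|P\{x(Y-1/2)\}|^2$ has variance $O(1/n)$. Its target is within $O(\varepsilon)$ of $\{EZ\sigma(|\beta|Z)\}^2$, which is strictly increasing in $|\beta|$. For small $\varepsilon$, we can therefore select a suitable $\gamma$ with error probability $O(1/n)$. Apply its estimator to the remaining data and clip to $[-\Gamma,\Gamma]$. ∎

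### Supporting lemmas

**Lemma 5** *We have*
$$\mathcal I(t)=\tfrac14e^{-t/8}E\big[\operatorname{sech}(\theta/2)\operatorname{sech}\{(\theta+\sqrt tZ)/2\}\big].$$
*The function $t\mathcal I(t)$ strictly increases and then strictly decreases. The threshold $\kappa^*$ is continuous and nonincreasing, and*
$$\kappa^*(\gamma)<\min_rE\{Z-r(2Y-1)\theta\}_+^2\le1/2.$$

The middle expression is the MLE existence threshold of Candès and Sur (2020).

**Proof** Bayes' rule gives $\mathcal I(t)=E[\{1-\sigma(\theta)\}\sigma(\theta+\sqrt tZ-t/2)]$. Shifting $Z$ by $\sqrt t/2$ gives the formula. Its integrand, averaged over $Z$, is even and decreasing in $|\theta|$, which gives monotonicity in $\gamma$. Continuity follows from the bound $\mathcal I(t)\le e^{-t/8}/4$.

Since $\operatorname{sech}(s/2)=\int e^{i\omega s}\operatorname{sech}(\pi\omega)\,d\omega$, the expectation equals $\int e^{-t\omega^2/2}\mu(\omega)\,d\omega$, where
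$$\mu(\omega)=\operatorname{sech}(\pi\omega)\int\operatorname{sech}(\pi v)e^{-\gamma^2(\omega+v)^2/2}dv$$
is even and log-concave. On $\omega>0$, change variables to $(\log t,\log\omega)$. The integrand is jointly log-concave. Prékopa's theorem and the factor $e^{-t/8}$ show that $t\mathcal I(t)$ is strictly log-concave in $\log t$. It tends to zero at both ends.

Finally, estimate $Y$ by clipping $Y+(Z+r\theta)/\sqrt t$ to $[0,1]$. This gives
$$t\mathcal I(t)\le E\min[\{Z-r(2Y-1)\theta\}_+^2,t].$$
Evaluate at the maximizing $t$ and the minimizing $r$. ∎

**Lemma 6** *In the setting of the proof of Theorem 2, fix $U$. Take a connected multigraph on distinct observations $1,\dots,V$, with loops allowed, and a function $w$ of $(Y_i,\theta_i,U^T\tilde x_i)_{i\le V}$. Then*
$$\Big|E_0\,w\prod_{\text{edges }ij}Q_{ij}\Big|\le Cd^{1-V}\|w\|_{L^2(P_0)},$$
*where $C$ depends only on the graph and $m$.*

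Expanding a coordinate of a formula, or a power of it, gives *tree sums*. The edges of a rooted tree carry entries of $Q$, its vertices carry weights, and all indices except the root are summed. A coincidence pattern with $V$ distinct indices occurs at most $n^{V-1}$ times. The lemma thus bounds the expectation of a tree sum by $C$ times the largest $L^2$ norm of its total weight.

**Proof** Split $\tilde x_i$ into its component in an $m$-dimensional space containing the columns of $U$ and an independent Gaussian remainder. Split each edge accordingly, and apply Wick's formula to the remainders.

Let the graph have $e$ edges. Each pairing divides the remainder edges into edge-disjoint closed trails, and contributes $d^{-e}$ times a factor at most $d$ per trail. The trails are independent in the cycle space, so there are at most $e-V+1$ of them. Cauchy–Schwarz bounds the expectation of $w$ times the $m$-dimensional factors. ∎

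**Lemma 7** *For every $\eta>0$, some formula satisfies (5).*

**Proof** Under $P_0$, the matrix $\tilde X^T/\sqrt d$ has independent $N(0,1/d)$ entries and is independent of the pairs $(Y_i,\theta_i)$. Start with $F^0=R^{-1}=0$, $c_0=0$ and $v_0=1/2$. For coordinatewise functions $\pi_k$, iterate
$$R^k=Q(Y-F^k)+c_kR^{k-1},\qquad F^{k+1}=\pi_k(F^k+R^k,\theta).$$
Here, with $S_k=Y+\sqrt{v_k/\kappa}\,Z$,
$$c_{k+1}=\kappa^{-1}E\,\partial_1\pi_k(S_k,\theta),\qquad v_{k+1}=E\{Y-\pi_k(S_k,\theta)\}^2.$$
The state evolution theorem says that, for Lipschitz $\pi_k$ and fixed $k$, $|Y-F^k|^2/n\to v_k$ in probability (Bayati and Montanari, 2011; Berthier et al., 2020, for coordinate-dependent functions).

Now let $\pi_k$ be polynomial in its first argument, with bounded Lipschitz coefficients in $\theta$. The iterates are formulas, so their coordinates have bounded moments of every order by Lemma 6. Compare them with the recursion that clips the first argument of $\pi_k$ at $\pm B_k$.

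At the original iterate, the clipping error tends to zero in mean square as $B_k\to\infty$, uniformly in $n$. The scalar coefficients also converge. Subsequent errors are multiplied only by later Lipschitz constants and by $\|Q\|_{\rm op}=O_P(1)$. Letting $n,B_0,B_1,\dots$ tend to infinity in this order extends state evolution to these polynomials. Uniform integrability gives convergence of expectations.

Such $\pi_k$ are dense in $L^2$, so $v_{k+1}$ can be made arbitrarily close to $\mathcal I(\kappa/v_k)$. In the variable $t=\kappa/v$, the exact recursion is $t\mapsto\kappa/\mathcal I(t)$. This map is continuous and increasing, with values at least $4\kappa$. Starting from $2\kappa$, its iterates increase to $t^*$, or to infinity if there is no fixed point. Hence finitely many steps bring $v_k$ below $I^*+\eta$. ∎

**Lemma 8** *In the setting of the proof of Theorem 3, there is $c_0>0$, depending only on $\kappa,\kappa',\gamma$ and the score and tameness constants, such that the following hold uniformly for $k\le c_0\log n$.*

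*(i) For a tame scalar $F$ and a tame vector $u$, $\|Fu-F_0u\|_k=o(1)$.*

*Suppose also that $u,v$ take values within distance one of $\beta$, and that $|u_0-\beta|$, $|v_0-\beta|$ and $\varepsilon$ are at most $\varepsilon_1$.*

*(ii) $\|h_g(u)-su\|_k=o(1)$, where $s=Pg'(Y,x^Tu_0)=s_g+O(\varepsilon_1)$.*

*(iii) If $\|u\|_{k-1}$ and $\|v\|_{k-1}$ are bounded, both*
$$\Big|\sum_{j\ge0}\omega^jEP\big[g(Y,x^Tu)_j\overline{\tilde g(Y,x^Tv)_j}\big]-V_{g,\tilde g}([u,v])\Big|_{k-1}$$
*and*
$$\big|[\Delta_g(u),\Delta_{\tilde g}(v)]-\kappa'\omega V_{g,\tilde g}([u,v])\big|_k$$
*are $O(\varepsilon_1)+o(1)$.*

**Proof** Call an error at order $j$ *negligible* if it is at most $C^{j+1}n^{-1/2}$. Such errors sum to $o(1)$ for small $c_0$.

(i) For $j\ge1$, $EF_j=0$. The $L^4$ Gaussian Poincaré inequality and (12) show that $\|F_j\|_{L^4}$ is negligible. Also $\|u_j\|_{L^4}\le C^{j+1}$. Multiply the series and use Hölder's inequality.

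(ii) We claim that
$$h_g(u)=uPg'(Y,x^Tu)+r(u),\qquad\sum_{l\le p}\sup_{|u|\le\gamma+3}|r_l(u)|^2\le C.$$
Every score is an integral of exponentials over a fixed circle:
$$g(y,s)=\frac1{2\pi i}\oint e^{ts}\sum_ll!\,g_l(y)t^{-l-1}dt.$$
It therefore suffices to take $g(y,s)=a(y)e^{ts}$.

Let $\phi_\alpha$ be the orthonormal Hermite coefficients of the bounded function $\rho(x)E\{a(Y)\mid x\}$, and put $B(v)=\sum_\alpha\phi_\alpha v^\alpha/\sqrt{\alpha!}$. The Hermite generating function gives $r_l(u)=e^{t^2u^Tu/2}\partial_lB(tu)$. By Cauchy–Schwarz,
$$|\partial_lB(v)|^2\le e^{2|v|^2}\sum_\alpha\alpha_l2^{1-|\alpha|}|\phi_\alpha|^2.$$
Summing over $l$ proves the claim.

Apply (i) to the first term of $h_g(u)$. For $j\ge1$, the scalar Poincaré bound gives $E|r_l(u)_j|^2\le C^jn^{-1}\sup|r_l|^2$. Summing over $l$ shows that the remainder is negligible.

(iii) First let $x$ be standard Gaussian and independent of $G$. For bounded complex $t,t'$ and $i\ge1$, put $\xi_i=tx^Tu_i$ and $\xi_i'=t'x^Tv_i$. Let $E_j$ and $E_j'$ be the terms of order $j$ in $\exp(\sum_i\xi_i)$ and $\exp(\sum_i\xi_i')$. Cauchy's formula, applied in $L^{12}(x)$, shows that their joint $L^{12}$ norms are at most $C^{j+1}$.

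Set $a_j(x)=E_G(E_j\overline{E_j'})$. By (13),
$$ja_j=\sum_{i,l\ge1}E_G\big(\Gamma_{il}E_{j-i}\overline{E'_{j-l}}\big),\qquad\Gamma_{il}=\langle\nabla\xi_i,\nabla\xi'_l\rangle.$$
The joint mean of $\Gamma_{il}$ is $1_{i=l}\,i\,t\overline{t'}E\langle u_i,v_i\rangle$. By (12), its gradients in $x$ and $\zeta$ are bounded by $|x|/n$ and $|x|^2/n^{3/2}$, respectively, times $\{C(1+\|G\|)\}^{i+l}$. Poincaré's inequality shows that its standard deviation is negligible. Hence
$$ja_j=\sum_ii\,t\overline{t'}E\langle u_i,v_i\rangle a_{j-i},$$
up to a negligible error in $L^{3/2}(x)$.

This is the recurrence for the coefficients of $\exp(t\overline{t'}[u,v])$. Its coefficients grow at most geometrically, so the accumulated error is still negligible. Restore the constant terms, integrate over the two circles and over $P$, and use Hölder's inequality. The first series in (iii) becomes
$$\sum_l\frac{[u,v]^l}{l!}P\big[g^{(l)}(Y,x^Tu_0)\overline{\tilde g^{(l)}(Y,x^Tv_0)}\big],$$
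up to negligible errors. Each expectation differs from its value in the scalar model by at most $C^{l+1}\varepsilon_1$. This proves the first assertion. Inserting the factor $|x|^2/p$ causes only a further negligible error.

For the second assertion, write $g_j(o)=g(y,x^Tu)_j$ and $\tilde g_j(o)=\tilde g(y,x^Tv)_j$. Then
$$\{\Delta_g(u)\}_{j+1}=\sqrt{\kappa'/p}\sum_m\zeta_mP(\chi_mxg_j).$$
Multiplication by $\zeta_m$ is adjoint to $\partial_m$. Using this twice, together with Parseval's identity, the required inner product at order $j+1$ is
$$\frac{\kappa'}pEP(|x|^2g_j\overline{\tilde g_j})+\frac{\kappa'}pE\iint x^Tx'\,\mathsf D(o,o')\overline{\tilde{\mathsf D}(o',o)}\,dP(o)\,dP(o').\tag{22}$$
Here
$$\mathsf D(o,o')=\sum_{i=1}^jg'(y,x^Tu)_{j-i}\,x^Td_i(o'),\qquad d_i(o')=\sum_m\chi_m(o')\partial_mu_i,$$
and $\tilde{\mathsf D}$ is defined analogously. Since $\nabla u_i$ has rank at most $p$, (12) gives $P|d_i|^2\le C^i\|G\|^{2i-2}$.

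Apply Cauchy–Schwarz to the double integral, using
$$|x^Tx'|=\Big(\frac{|x||x^Tx'|}{|x'|}\Big)^{1/2}\Big(\frac{|x'||x^Tx'|}{|x|}\Big)^{1/2}.$$
Hölder's inequality in $x$, for fixed $o'$ and $G$, gives
$$E\iint\frac{|x||x^Tx'|}{|x'|}|\mathsf D(o,o')|^2\,dP\,dP\le C^{j+1}\sqrt p.$$
The other factor is symmetric. The second term of (22) is therefore negligible, and the first was evaluated above. ∎
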